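# General split equality problems with unbounded delays and inconsistent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Zhang studied a viscosity algorithm for consistent split equality problems with countably many convex constraints in Hilbert spaces. We allow each projection to be evaluated at an arbitrarily old iterate, and we allow the problem to be inconsistent. For nondegenerate weights, relaxations and step sizes, the algorithm converges strongly to the viscosity solution of every consistent problem if and only if the viscosity coefficients $\beta_n$ and the solution of one scalar linear recursion tend to zero.

For inconsistent problems whose sets meet a common ball, reference weights and step sizes define generalized solutions of least-squares type. Suppose that the step sizes stay in a compact subinterval of the usual range and that the relaxations are bounded away from zero. Strong convergence to the selected generalized solution, when one exists, then follows from one more condition, on the *squared* deviations from the reference parameters. This condition is also necessary for convergence on all such problems when the weights move in finitely many groups, for example for constant weights or finitely many sets. Thus deviations of order $o(\sqrt{\beta_n})$ are harmless, and the square root is optimal. We deduce a method for the minimum norm generalized solution that computes one projection per iteration, in any order that visits each set infinitely often.

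**Keywords:** general split equality problem; strong convergence; unbounded delays; inconsistent constraints; minimum norm solution

## 1 Introduction

Let $H_1,H_2,H_3$ be real Hilbert spaces, and let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators. Let $C_i\subseteq H_1$ and $Q_i\subseteq H_2$ be nonempty closed convex sets, indexed by a finite or countable set $\mathcal I$ with at least two elements. The general split equality problem (GSEP) asks for

$$x\in\bigcap_{i\in\mathcal I}C_i\quad\text{and}\quad y\in\bigcap_{i\in\mathcal I}Q_i\quad\text{with}\quad Ax=By. \tag{1.1}$$

A single pair of sets gives the split equality problem [2], and taking $B=I$ as well gives the split feasibility problem. Put $H=H_1\times H_2$, $S_i=C_i\times Q_i$ and $G(x,y)=Ax-By$. The solution set is $\Omega=\ker G\cap\bigcap_iS_i$.

Given a contraction $f:H\to H$ and a number $L>0$ with $\|G\|^2\le L$, we study the iteration

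$$w_{n+1}=\beta_nf(w_n)+(1-\beta_n)\sum_{i\in\mathcal I}\omega_{n,i}\Big[(1-\rho_n)I+\rho_nP_{S_i}(I-\lambda_{n,i}G^*G)\Big]w_{\tau_i(n)}, \tag{1.2}$$

where

$$\beta_n\in[0,1),\quad\rho_n\in[0,1],\quad\lambda_{n,i}\in[0,2/L],\quad\omega_{n,i}\ge0,\quad\sum_i\omega_{n,i}=1,\quad\tau_i(n)\in\{0,\dots,n\}.$$

For $\tau_i(n)=n$ this is the algorithm of Chen, Wang and Zhang [1], who built on Eslamian and Latif [3] and on Moudafi's viscosity method [4]. Their coefficients are $\alpha_n=(1-\beta_n)(1-\rho_n)$ and $\gamma_{n,i}=(1-\beta_n)\rho_n\omega_{n,i}$. Their Theorem 3.2 gives strong convergence to $w^*=P_\Omega f(w^*)$ when $\Omega\ne\emptyset$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\liminf_n\alpha_n\gamma_{n,i}>0$ for each $i$. Its proof also uses that the step sizes stay away from $0$ and $2/L$.

Later strong convergence theorems for countable families treat demicontractive mappings [5], string averaging [6] and varying weights with growing finite prefixes [7]. They assume a common solution and use no delayed evaluations. For inconsistent finite families, Combettes [8] proved that anchored parallel projections with fixed weights converge strongly to the nearest least-squares solution. Varying parameters can be treated as errors in such a method. The standard argument, based on Xu's lemma [9], then requires deviations that are summable or $o(\beta_n)$.

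Outdated evaluations are the subject of asynchronous computation [10]. Combettes and Glaudin [11] recycle evaluations of finitely many averaged operators, each refreshed within a fixed number of steps, and obtain weak convergence in general. Hannah and Yin [12] allow unbounded delays in a randomized coordinate method with delay-dependent steps. Mishchenko, Iutzeler and Malick [13, Theorem 3.4] average outdated proximal gradient steps in $\mathbb R^d$. They prove convergence of the iterates under unbounded delays when the minimizer is unique, and assume bounded delays otherwise. The way (1.2) reuses old evaluations comes from [11, 13].

This paper describes the convergence of (1.2) through the scalar sequence

$$\pi_0=1,\qquad\pi_{n+1}=(1-\beta_n)\sum_i\omega_{n,i}\pi_{\tau_i(n)}. \tag{1.3}$$

For nondegenerate parameters, Theorem 3.2 shows that (1.2) finds the viscosity solution of every consistent problem exactly when $\beta_n\to0$ and $\pi_n\to0$. No other restriction is placed on the delays. Without delays, $\pi_n\to0$ just means $\sum\beta_n=\infty$.

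Theorem 3.3 removes consistency, for sets meeting a common ball and uniformly nondegenerate steps and relaxations. It shows that deviations from reference weights and step sizes act only at second order. A four-dimensional example proves that the resulting condition is necessary when the weights move in finitely many groups. For arbitrary weights on an infinite index set, a gap remains between our necessary and sufficient conditions. Even then, Corollary 3.5 determines exactly which weights, steps and delays admit a successful choice of $\{\beta_n\}$, and gives such a choice explicitly.

## 2 Preliminaries

For a nonempty closed convex set $Z\subseteq H$, the projection $P_Zw$ is the point of $Z$ satisfying

$$\langle w-P_Zw,\ v-P_Zw\rangle\le0\quad\text{for all }v\in Z. \tag{2.1}$$

It is nonexpansive, so $P_Zf$ has a unique fixed point for every contraction $f$. The following facts are standard; see [14] for background.

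**Lemma 2.1**

(a) *If $\{v_j\}$ is bounded, $\{c_j\}$ is a probability vector and $v=\sum c_jv_j$, then $\|v\|^2=\sum c_j\|v_j\|^2-\sum c_j\|v_j-v\|^2$.*

(b) *If $U:H\to H$ is nonexpansive, then $\operatorname{Fix}U$ is closed and convex. If $v_n\rightharpoonup v$ and $v_n-Uv_n\to0$, then $Uv=v$.*

(c) *For a bounded sequence $\{v_n\}$, the function $v\mapsto\limsup_n\|v_n-v\|^2$ has a unique minimizer.*

For a scalar or vector sequence $a=\{a_n\}_{n\ge0}$, write

$$(Wa)_n=\sum_i\omega_{n,i}a_{\tau_i(n)},\qquad a^+_n=a_{n+1}.$$

For a real sequence $b$, define $Rb$ by

$$(Rb)_0=0,\qquad(Rb)_{n+1}=(1-\beta_n)(WRb)_n+b_n.$$

A nonnegative sequence $b$ is called **negligible** if $(Rb)_n\to0$. This notion depends only on the parameters of (1.2). Products of sequences are taken termwise. The next lemma is a version of Xu's lemma [9] with memory.

**Lemma 2.2**

(a) *We have $0<\pi_n\le1$. The map $R$ is linear and order preserving, $R\beta=1-\pi$, and negligible sequences tend to zero. If $a_{n+1}\le(1-\beta_n)(Wa)_n+b_n$ for $n<N$, then*

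$$a_n\le a_0\pi_n+(Rb)_n\quad\text{for }n\le N.$$

*Equality in the hypothesis gives equality in the conclusion.*

*Suppose now that $\beta_n\to0$ and $\pi_n\to0$.*

(b) *If $\epsilon\ge0$ and $b_n\le\epsilon\beta_n$ for all large $n$, then $\limsup_n(Rb)_n\le\epsilon$. Nonnegative sequences that are summable or $o(\beta_n)$ are negligible.*

(c) *If $a$ is bounded, then $\limsup_n(Wa)_n\le\limsup_na_n$.*

(d) *If $0\le a_n\to0$, then $R(a^+)-R(Wa)\to0$.*

*Proof* Part (a) follows by induction, together with $0\le b_n\le(Rb)_{n+1}$ for $b\ge0$.

(b) Let $c\ge0$ vanish for $n\ge N$. Choose $K$ with $(Rc)_n\le K\pi_n$ for $n\le N$. By induction this holds for all $n$, so $c$ is negligible. The first claim follows because $b\le\epsilon\beta+c$ for some such $c$, and it covers sequences that are $o(\beta_n)$. For summable $b\ge0$, split off finitely many terms and apply the bound $(Rb)_n\le\sum_{l<n}b_l$ to the tail.

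(c) Given $\epsilon>0$, choose $K$ with $a_l\le\limsup_na_n+\epsilon+K\pi_l$ for all $l$. Then use $(W\pi)_n=\pi_{n+1}/(1-\beta_n)\to0$.

(d) The equality case of (a) gives

$$a=a_0\pi+R(a^+)-R(Wa)+R(\beta\,Wa).$$

By (c), $Wa\to0$, so the last term tends to zero by (b). □

The subsequence argument in the next lemma is in the spirit of Maingé [15].

**Lemma 2.3** *Suppose that $\beta_n\to0$ and $\pi_n\to0$. Let $Z$ be nonempty, closed and convex, let $z=P_Zu$, and let $h_{n+1}=\beta_nu+(1-\beta_n)t_n$ with $\{t_n\}$ bounded. Put $a_n=\|h_n-z\|^2$, and assume that*

$$\|t_n-z\|^2\le(Wa)_n-D_n+c_n,$$

*where $D_n\ge0$ and $c$ is negligible. Assume also that, along every subsequence on which $D_n\to0$, all weak cluster points of $\{t_n\}$ lie in $Z$. Then $h_n\to z$.*

*Proof* The numbers $b_n=2(1-\beta_n)\langle u-z,t_n-z\rangle+\beta_n\|u-z\|^2$ are bounded, and

$$a_{n+1}=(1-\beta_n)^2\|t_n-z\|^2+\beta_nb_n\le(1-\beta_n)(Wa)_n+c_n+\big[\beta_nb_n-(1-\beta_n)D_n\big].$$

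Fix $\epsilon>0$. Suppose that the bracket exceeds $\epsilon\beta_n$ along a subsequence. Then $b_n>\epsilon$ and $D_n\to0$ along it. On a further subsequence $t_n\rightharpoonup t\in Z$, so $b_n\to2\langle u-z,t-z\rangle\le0$, a contradiction. Hence the bracket is eventually at most $\epsilon\beta_n$. Lemma 2.2(a), (b) gives $\limsup_na_n\le\epsilon$. □

The reduction of a viscosity method to a constant anchor is due to Suzuki [16]. It remains valid with delays.

**Lemma 2.4** *Suppose that $\beta_n\to0$ and $\pi_n\to0$. Let $f$ be a contraction, let $V_{n,i}$ be nonexpansive with $\sup_i\|V_{n,i}0\|<\infty$, and let*

$$w_{n+1}=\beta_nf(w_n)+(1-\beta_n)\sum_i\omega_{n,i}V_{n,i}w_{\tau_i(n)}.$$

*Let $\{h_n\}$ satisfy the same recursion with $h_0=w_0$ and with $f$ replaced by the constant $f(z)$. If $h_n\to z$, then $w_n\to z$.*

*Proof* Let $k<1$ be a Lipschitz constant of $f$, and put $a_n=\|w_n-h_n\|$. Then

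$$a_{n+1}\le(1-\beta_n)(Wa)_n+\beta_nk\big(a_n+\|h_n-z\|\big).$$

By induction $a_n\le\frac{k}{1-k}\sup_l\|h_l-z\|$. Lemma 2.2(a), (b) now gives $\limsup a_n\le k\limsup a_n$, so $a_n\to0$. □

## 3 Main results

Fix $L>0$. We call a problem **admissible** if $\|G\|^2\le L$ and $\sup_i\operatorname{dist}(0,S_i)<\infty$. The second requirement makes the series in (1.2) converge. It is automatic if $\Omega\ne\emptyset$ or if $\mathcal I$ is finite.

Fix reference weights $\omega_i>0$ with $\sum_i\omega_i=1$ and reference steps $\lambda_i\in(0,2/L)$. Define

$$T_i=P_{S_i}(I-\lambda_iG^*G),\qquad T=\sum_i\omega_iT_i,\qquad F=\operatorname{Fix}T.$$

These mappings are nonexpansive. We call the points of $F$ **generalized solutions**.

To interpret them, suppose that all $\lambda_i$ equal some $\lambda<1/L$, and put $M=I-\lambda G^*G$. The convex function

$$\langle w,(M-M^2)w\rangle+\sum_i\omega_i\operatorname{dist}(Mw,S_i)^2$$

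has gradient $2M(w-Tw)$, so its set of minimizers is $F$. For $G=0$ these are the weighted least-squares solutions. If instead all $S_i$ equal one set $S$, then $F$ consists of the minimizers of $\|Ax-By\|$ on $S$, the approximate solutions considered in [2].

We begin with an estimate for one projection. Fix $z\in F$ and put

$$g=G^*Gz,\qquad p_i=T_iz,\qquad s_i=z-p_i,\qquad\nu_i=s_i-\lambda_ig.$$

The vectors $s_i$ and $\nu_i$ are bounded uniformly in $i$, and $\sum_i\omega_is_i=0$. For $w\in H$ and $\mu\in[0,2/L]$, let

$$\begin{gathered}e=w-z,\qquad d=P_{S_i}(I-\mu G^*G)w-p_i,\qquad r=(I-P_{S_i})(I-\mu G^*G)w-\nu_i,\\ \sigma=-\langle\nu_i,d\rangle,\qquad\kappa=\mu(2-\mu L),\qquad\zeta=|\mu-\lambda_i|\,\|Gz\|.\end{gathered} \tag{3.1}$$

Then

$$d+r=(I-\mu G^*G)e-(\mu-\lambda_i)g. \tag{3.2}$$

By (2.1), $\sigma\ge0$ and $\langle r+\nu_i,d\rangle\ge0$, so $\langle r,d\rangle\ge\sigma$. Moreover,

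$$\|(I-\mu G^*G)e\|^2\le\|e\|^2-\kappa\|Ge\|^2,\qquad\|G(I-\mu G^*G)e\|\le\|Ge\|.$$

Taking squared norms in (3.2) therefore gives

$$\|d\|^2+2\sigma+\|r\|^2\le\|e\|^2-\kappa\|Ge\|^2+2\zeta\|Ge\|+L\zeta^2. \tag{3.3}$$

For $G=0$, the next statement is the familiar description of least-squares solutions by translated sets.

**Proposition 3.1** *For an admissible problem and $z\in F$,*

$$F=\{w:\ Gw=Gz\ \text{ and }\ w-s_i\in S_i\text{ for all }i\}.$$

*In particular, $F=\Omega$ whenever $\Omega\ne\emptyset$.*

*Proof* Let $w\in F$, and let $d_i,r_i$ be given by (3.1) with $\mu=\lambda_i$. Then $e=\sum\omega_id_i$, so $\|e\|^2\le\sum\omega_i\|d_i\|^2$. By (3.3), $Ge=0$ and all $r_i=0$. By (3.2), $d_i=e$, which says that $w-s_i=T_iw\in S_i$.

Conversely, suppose that $Ge=0$ and $p_i+e\in S_i$ for all $i$. Then $\langle\nu_i,e\rangle\le0$ by (2.1), while $\sum\omega_i\langle\nu_i,e\rangle=\sum\omega_i\langle s_i,e\rangle=0$. Hence every $\langle\nu_i,e\rangle$ vanishes, and (2.1) gives $T_iw=P_{S_i}(p_i+e+\nu_i)=p_i+e$. Thus $Tw=w$.

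Finally, a point $z\in\Omega$ lies in $F$ and has $Gz=0$ and $s_i=0$. □

We next apply (3.3) to a whole step of the algorithm. Let $z\in F$, and let $\{h_n\}$ be generated by (1.2) with $f\equiv u$. Write $h_{n+1}=\beta_nu+(1-\beta_n)t_n$ and $a_n=\|h_n-z\|^2$. For a given $n$, let $e_i,d_i,r_i,\sigma_i,\kappa_i,\zeta_i$ be the quantities (3.1) for $w=h_{\tau_i(n)}$ and $\mu=\lambda_{n,i}$. Put

$$q=\sum_i\omega_{n,i}\big((1-\rho_n)e_i+\rho_nd_i\big),\qquad s=\sum_i(\omega_{n,i}-\omega_i)s_i,$$

$$E_i=\|d_i-q\|^2+2\sigma_i+\|r_i\|^2+\tfrac12\kappa_i\|Ge_i\|^2,\qquad\mathcal E_n=\sum_i\omega_{n,i}E_i.$$

Since $\sum\omega_is_i=0$ and $p_i+d_i\in S_i$, we have

$$t_n-z=q-\rho_ns,\qquad\operatorname{dist}(t_n-s_i,S_i)\le\sqrt{E_i}+\|s\|. \tag{3.4}$$

Lemma 2.1(a) gives

$$\|q\|^2\le\sum_i\omega_{n,i}\big[(1-\rho_n)\|e_i\|^2+\rho_n\|d_i\|^2-\rho_n\|d_i-q\|^2\big].$$

Inserting (3.3) and using Young's inequality, we obtain

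$$\|q\|^2\le(Wa)_n-\rho_n\mathcal E_n+\sum_i\omega_{n,i}(L+2/\kappa_i)\zeta_i^2. \tag{3.5}$$

This holds if all $\kappa_i>0$. If all $\zeta_i=0$, it holds without the last sum, whatever the $\kappa_i$. Finally, applying $G$ to (3.2) and writing $q=d_i+(q-d_i)$ gives, when $\kappa_i>0$,

$$\|Gq\|\le\big(\sqrt{2/\kappa_i}+2\sqrt L\big)\sqrt{E_i}+L\zeta_i. \tag{3.6}$$

**Theorem 3.2** *Let the delays in (1.2) be arbitrary, and assume that*

(i) *$\liminf_n\rho_n\omega_{n,i}>0$ for every $i$;*

(ii) *$\liminf_n\lambda_{n,j}(2-L\lambda_{n,j})>0$ for at least one $j$.*

*Then $\{w_n\}$ converges strongly to $w^*=P_\Omega f(w^*)$ for every admissible problem with $\Omega\ne\emptyset$, every contraction $f$ and every $w_0$, if and only if*

$$\beta_n\to0\quad\text{and}\quad\pi_n\to0. \tag{3.7}$$

*Proof* Assume (3.7), and take $z=w^*$, $u=f(z)$ and $h_0=w_0$. For any choice of reference parameters, $s_i=0$, $\zeta_i=0$ and $t_n-z=q$. By (3.5),

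$$\|t_n-z\|^2\le(Wa)_n-\rho_n\mathcal E_n.$$

Induction gives $a_n\le\max\{a_0,\|u-z\|^2\}$, so $\{t_n\}$ is bounded.

Suppose that $\rho_n\mathcal E_n\to0$ along a subsequence. By (i), $E_i\to0$ along it for every $i$. Hence $\operatorname{dist}(t_n,S_i)\to0$ by (3.4), and $Gt_n\to0$ by (ii) and (3.6). All weak cluster points of this subsequence of $\{t_n\}$ therefore lie in $\Omega$. Lemmas 2.3 and 2.4 give $w_n\to z$.

For necessity take $H_1=\mathbb R$, $H_2=\{0\}$ and $G=0$. If $S_i=\mathbb R$, $f=0$ and $w_0=1$, then $w^*=0$ and $w_n=\pi_n$. If $S_i=\{0\}$, $f\equiv1$ and $w_0=1$, then $w^*=0$ and $w_{n+1}\ge\beta_n$. □

Without delays, the sufficiency part contains [1, Theorem 3.2] under the step size restriction used in its proof. Some such restriction is needed. Indeed, take $S_i=H=\mathbb R$, $G=I$, $f\equiv1$, $w_0=1$ and $\lambda_{n,i}=\beta_n^2$. Then $0\le1-w_n\le(R\beta^2)_n\to0$ under (3.7), although $\Omega=\{0\}$.

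When $\Omega=\emptyset$, the set $F$ depends on the reference parameters. We measure the squared deviation from them by

$$\Gamma_n=\sum_i\big(\sqrt{\omega_{n,i}}-\sqrt{\omega_i}\big)^2,\qquad\Lambda_n=\sum_i\omega_{n,i}(\lambda_{n,i}-\lambda_i)^2,\qquad\Delta_n=\Gamma_n+\Lambda_n.$$

We call the parameters of (1.2) **universal** if $w_n\to w^*=P_Ff(w^*)$ strongly for every admissible problem with $F\ne\emptyset$, every contraction $f$ and every $w_0$.

We say that the weights **move in finitely many groups** if $\mathcal I$ has a fixed finite partition such that, for each $n$, the ratio $\omega_{n,i}/\omega_i$ is constant on each part. This holds if $\mathcal I$ is finite, or if $\omega_{n,i}=\omega_i$ outside a fixed finite set. For $J\subseteq\mathcal I$, write $\omega_n(J)=\sum_{i\in J}\omega_{n,i}$ and $\omega(J)=\sum_{i\in J}\omega_i$.

**Theorem 3.3** *Let the delays be arbitrary, and assume that*

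$$\rho:=\inf_n\rho_n>0,\qquad\lambda_i,\lambda_{n,i}\in[\lambda_*,\lambda^*]\subset(0,2/L)\quad\text{for all }n,i. \tag{3.8}$$

(a) *If (3.7) holds and $\Delta$ is negligible, then the parameters are universal. Under the same conditions, $\{w_n\}$ is unbounded for every admissible problem with $F=\emptyset$.*

(b) *If the parameters are universal, then (3.7) holds, $\Lambda$ is negligible, and $\{(\omega_n(J)-\omega(J))^2\}$ is negligible for every $J\subseteq\mathcal I$. It is enough to assume the required convergence for $\dim H\le4$ and constant $f$.*

(c) *If the weights move in finitely many groups, then the parameters are universal if and only if*

$$\beta_n\to0,\qquad\pi_n\to0,\qquad(R\Delta)_n\to0.$$

*Proof* Throughout, $K$ denotes constants independent of $n$ and $i$.

(a) Put $\delta_i=\sqrt{\omega_{n,i}}-\sqrt{\omega_i}$. Direct expansion and the Cauchy–Schwarz inequality give

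$$\omega_{n,i}-\omega_i=2\delta_i\sqrt{\omega_{n,i}}-\delta_i^2,\qquad\sum_i|\omega_{n,i}-\omega_i|\le2\sqrt{\Delta_n}. \tag{3.9}$$

Suppose first that $F\ne\emptyset$. Take $z=w^*$, $u=f(z)$ and $h_0=w_0$, and let $M_n=1+\max_{l\le n}\|h_l-z\|$.

*Step 1: the first-order error is absorbed.* By (3.3), the numbers $\|d_i\|$, $\|q\|$ and $\sigma_i$ are at most $KM_n$. In particular $\sigma_i^2\le KM_nE_i$. We have the identity

$$\langle s_i,q\rangle=-\sigma_i+\langle\nu_i,q-d_i\rangle+\lambda_i\langle Gz,Gq\rangle.$$

By (3.8), the $\kappa_i$ are bounded away from zero. Hence (3.6) yields

$$\langle s_i,q\rangle^2\le KM_n\big(E_i+(\lambda_{n,i}-\lambda_i)^2\big).$$

Also $|\langle s_i,q\rangle|\le KM_n$. By (3.9) and the Cauchy–Schwarz inequality,

$$\begin{aligned}|\langle s,q\rangle|&\le2\sum_i|\delta_i|\sqrt{\omega_{n,i}}\,|\langle s_i,q\rangle|+\sum_i\delta_i^2|\langle s_i,q\rangle|\\&\le K\sqrt{M_n\Delta_n(\mathcal E_n+\Delta_n)}+KM_n\Delta_n\\&\le\tfrac14\mathcal E_n+KM_n\Delta_n.\end{aligned}$$

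Since $\|s\|^2\le K\Delta_n$ by (3.9), it follows from (3.4) and (3.5) that

$$\|t_n-z\|^2\le(Wa)_n-\tfrac12\rho\,\mathcal E_n+KM_n\Delta_n. \tag{3.10}$$

*Step 2: boundedness.* For $n<N$, convexity and (3.10) give

$$a_{n+1}\le(1-\beta_n)(Wa)_n+\beta_n\|u-z\|^2+KM_N\Delta_n.$$

By Lemma 2.2(a),

$$(M_N-1)^2\le a_0+\|u-z\|^2+KM_N\sup_n(R\Delta)_n.$$

Thus $\{M_N\}$ is bounded. So $\{t_n\}$ is bounded, and the last term of (3.10) is negligible.

*Step 3: convergence.* Since $\Delta_n\to0$, we have $s\to0$ and, for each $i$, $\omega_{n,i}\to\omega_i>0$ and $\zeta_i\to0$. Along a subsequence with $\mathcal E_n\to0$, every $E_i$ therefore tends to zero. By (3.4) and (3.6), $\operatorname{dist}(t_n-s_i,S_i)\to0$ and $Gt_n\to Gz$ along it. Proposition 3.1 places its weak cluster points in $F$. Lemmas 2.3 and 2.4 give $w_n\to w^*$.

*Step 4: a bounded orbit forces $F\ne\emptyset$.* Let $\{w_n\}$ be bounded, and let $v$ be the unique minimizer of $\varphi(v)=\limsup_n\|w_n-v\|^2$. Denote the nonexpansive operator in square brackets in (1.2) by $V_{n,i}$. Since $\Delta_n\to0$, (3.9) gives

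$$\sum_i\omega_{n,i}V_{n,i}v=v+\rho_n(Tv-v)+o(1).$$

Nonexpansiveness, $\beta_n\to0$ and Lemma 2.2(c) imply

$$\limsup_n\|w_{n+1}-v-\rho_n(Tv-v)\|^2\le\varphi(v).$$

The point $v+\rho(Tv-v)$ lies on the segment from $v$ to $v+\rho_n(Tv-v)$. By convexity, $\varphi(v+\rho(Tv-v))\le\varphi(v)$. Uniqueness gives $Tv=v$.

(b) The two scalar problems in the proof of Theorem 3.2 give (3.7). For the other claims we build a problem in which one coordinate records the squared deviations. Curved sets were used in a related way in [17] to move cyclic projections along a segment of least-squares solutions.

*Step 1: the test problem.* After rescaling $G$ and the steps, assume that $L=1$. Fix a nonempty proper subset $J$ of $\mathcal I$; the claim about the weights is trivial for the other subsets. Put

$$c_i=\mathbf 1_J(i)-\omega(J),\qquad\varepsilon_n=\sum_i\omega_{n,i}c_i=\omega_n(J)-\omega(J).$$

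Then $\sum\omega_ic_i=0$ and $0<\inf_i|c_i|\le\sup_i|c_i|\le1$.

Take $H_2=\{0\}$ and $H=H_1=\mathbb R\times\mathbb R^3$, with points $(\theta,b)$. Let $G(\theta,b)=(b^{(1)},b^{(2)})$. In $\mathbb R^3$ put

$$b^*=(1,0,0),\qquad p_i=(1,c_i,c_i),\qquad\nu_i=-(\lambda_i,c_i,c_i),\qquad\hat\nu_i=\nu_i/\|\nu_i\|.$$

Define closed convex cones and their translates by

$$\mathcal K_i=\{(\theta,b):\|b+\theta\hat\nu_i\|\le\theta\},\qquad S_i=(0,p_i)+\mathcal K_i.$$

This problem is admissible. Every $(\theta,b)\in\mathcal K_i$ satisfies

$$\theta\ge0,\qquad\langle b,\hat\nu_i\rangle\le0,\qquad\|b\|^2\le-2\theta\langle b,\hat\nu_i\rangle. \tag{3.11}$$

For $z=(0,b^*)$ it follows that $T_iz=P_{S_i}(0,p_i+\nu_i)=(0,p_i)$, so $z\in F$. Run (1.2) with $f\equiv z$ and $w_0=z$, and write $w_n=(\theta_n,b^*+y_n)$. By hypothesis, $\theta_n\to0$ and $y_n\to0$.

*Step 2: projecting onto the cones.* Fix $n$ and $i$, and abbreviate $\mu=\lambda_{n,i}$, $\theta=\theta_{\tau_i(n)}$ and $y=y_{\tau_i(n)}$. After subtracting $(0,p_i)$, the point to be projected is $(\theta,X)$, where

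$$X=\big((1-\mu)y^{(1)}-\mu,\ \ (1-\mu)y^{(2)}-c_i,\ \ y^{(3)}-c_i\big). \tag{3.12}$$

Write $P_{\mathcal K_i}(\theta,X)=(\theta+\phi,Y)$ and $r=X-Y$. All these quantities are bounded uniformly in $n$ and $i$.

The residual $(-\phi,r)$ has nonpositive inner product with every point of $\mathcal K_i$, and it is orthogonal to $(\theta+\phi,Y)$. The cone contains $(1,v-\hat\nu_i)$ whenever $\|v\|\le1$. Hence

$$\phi\ge\|r\|-\langle r,\hat\nu_i\rangle\ge0,\qquad\langle r,Y\rangle=\phi(\theta+\phi)\ge0. \tag{3.13}$$

Suppose that $\|y\|\le\lambda_*^2/6$. Using (3.11), (3.12) and $\|\nu_i\|\le3$, we find

$$\|r\|\ge\langle X,\hat\nu_i\rangle\ge\frac{\mu\lambda_i+2c_i^2}{\|\nu_i\|}-\|y\|\ge\frac{\lambda_*^2}{6}.$$

Put $\hat r=r/\|r\|$. Then (3.13) gives $\|\hat r-\hat\nu_i\|^2\le2\phi/\|r\|\le K\phi$. By (3.11) and (3.13),

$$\|Y\|^2\le2(\theta+\phi)\langle Y,\hat r-\hat\nu_i\rangle,$$

so $\|Y\|^2\le K\phi$. Also $\operatorname{dist}(X,\mathbb R\nu_i)\le\|Y\|+\|r\|\,\|\hat r-\hat\nu_i\|$.

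Let $\chi_l=1$ if $\|y_l\|>\lambda_*^2/6$, and $\chi_l=0$ otherwise. Restoring the indices, we have shown that for all $n$ and $i$,

$$\|Y_{n,i}\|^2+\operatorname{dist}(X_{n,i},\mathbb R\nu_i)^2\le K\big(\phi_{n,i}+\chi_{\tau_i(n)}\big). \tag{3.14}$$

*Step 3: the coordinate $\theta$.* Put $\Phi_n=\sum_i\omega_{n,i}\phi_{n,i}\ge0$. Then $\theta_0=0$ and

$$\theta_{n+1}=(1-\beta_n)\big[(W\theta)_n+\rho_n\Phi_n\big].$$

Since $\theta_n\to0$ and $\inf_n(1-\beta_n)\rho_n>0$, Lemma 2.2(a) shows that $\Phi$ is negligible. The sequence $\chi$ has finite support, so $W\chi$ is negligible by Lemma 2.2(b), (d). Hence $\mathcal N=\Phi+W\chi$ is negligible.

*Step 4: the other coordinates.* With $\bar Y_n=\sum_i\omega_{n,i}Y_{n,i}$ we have

$$y_{n+1}=(1-\beta_n)\big[(1-\rho_n)(Wy)_n+\rho_n\varepsilon_n(0,1,1)+\rho_n\bar Y_n\big],\qquad\|\bar Y_n\|^2\le K\mathcal N_n. \tag{3.15}$$

Let $\psi_n$ be either $y_n^{(1)}$ or $y_n^{(3)}-y_n^{(2)}$. In both cases $\varepsilon_n$ drops out, and convexity gives

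$$\psi_{n+1}^2\le(1-\rho)\big(W(\psi^2)\big)_n+K\mathcal N_n.$$

Apply $R$ and use Lemma 2.2(d). The result is $\rho\,R(W(\psi^2))\le o(1)$, so $W(\psi^2)$ is negligible for both choices of $\psi$.

The linear forms $X^{(3)}-X^{(2)}$ and $c_iX^{(1)}-\lambda_iX^{(3)}$ vanish on $\nu_i$ and have uniformly bounded norms. By (3.12), their values at $X_{n,i}$ are

$$\big(y^{(3)}-y^{(2)}\big)+\mu y^{(2)}\qquad\text{and}\qquad-c_i(\mu-\lambda_i)+c_i(1-\mu)y^{(1)}-\lambda_iy^{(3)},$$

in the abbreviations of Step 2. By (3.14), the $\omega_{n,i}$-weighted mean square of each expression is at most $K\mathcal N_n$.

Since $\mu\ge\lambda_*$, the first expression shows that $W((y^{(2)})^2)$ is negligible. Hence $W(\|y\|^2)$ is negligible. Since $\inf_i|c_i|>0$, the second expression then shows that $\Lambda$ is negligible. Finally, $\{\|y_{n+1}\|^2\}$ is negligible by Lemma 2.2(d), and (3.15) gives

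$$\varepsilon_n^2\le K\Big(\|y_{n+1}\|^2+\big(W(\|y\|^2)\big)_n+\mathcal N_n\Big).$$

So $\{\varepsilon_n^2\}$ is negligible.

(c) If $J_1,\dots,J_m$ are the groups, then

$$\Gamma_n=\sum_{l=1}^m\Big(\sqrt{\omega_n(J_l)}-\sqrt{\omega(J_l)}\Big)^2\le\sum_{l=1}^m\frac{(\omega_n(J_l)-\omega(J_l))^2}{\omega(J_l)}.$$

The claim follows from (a) and (b). □

The next corollary turns these conditions into explicit tolerances.

**Corollary 3.4**

(a) *Assume (3.7) and (3.8). If $\Delta_n=o(\beta_n)$ or $\sum\Delta_n<\infty$, the parameters are universal. If the weights move in finitely many groups and $\Delta_n\ge c\beta_n$ for some $c>0$ and all large $n$, they are not.*

(b) *Assume (3.8), let $\tau_i(n)=n$ and $\beta_n=1/(n+2)$, and let the weights move in finitely many groups. The parameters are universal if and only if $\sum_{l<n}(l+2)\Delta_l=o(n)$.*

(c) *Let $\bar d_n=\sum_i\omega_{n,i}(n-\tau_i(n))$ be the mean delay. If $\beta_n>0$ and $1+\bar d_n=o(n\beta_n)$, then $\pi_n\to0$. Thus for $\beta_n=(n+2)^{-a}$ with $0<a<1$, mean delays $o(n^{1-a})$ give (3.7). For this $\beta_n$ and every $b>1-a$, there are delays $O(n^b)$ for which (3.7) fails.*

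*Proof* (a) Use Theorem 3.3 and Lemma 2.2(b). In the last case, that lemma applied to $c\beta-\Delta$ gives $\liminf_n(R\Delta)_n\ge c$.

(b) Here $\pi_n=1/(n+1)$ and $(R\Delta)_n=(n+1)^{-1}\sum_{l<n}(l+2)\Delta_l$.

(c) For $m\ge2$ put $N=\lfloor m/2\rfloor$ and

$$\epsilon_m=\max_{N\le n<m}\frac{1+\bar d_n}{(m-N)\beta_n}.$$

Then $\epsilon_m\to0$. We claim that $\pi_l\le\epsilon_m+(m-l)/(m-N)$ for $l\le m$. This is clear for $l\le N$. For $N\le n<m$, induction gives

$$\pi_{n+1}\le(1-\beta_n)\Big(\epsilon_m+\frac{m-n-1}{m-N}+\frac{1+\bar d_n}{m-N}\Big)\le\epsilon_m+\frac{m-n-1}{m-N}.$$

Hence $\pi_m\le\epsilon_m$.

For the last claim we may assume $b<1$. Put $n_l=\lceil l^{1/(1-b)}\rceil$ and $\tau_i(n)=n_l$ for $n_l\le n<n_{l+1}$. The delays are $O(n^b)$, and $\pi_{n_{l+1}}=(1-\beta_{n_{l+1}-1})\pi_{n_l}$. Since $a/(1-b)>1$, these products have a positive limit. □

In (b), deviations $\sqrt{\Delta_n}$ of exact order $n^{-p}$ are allowed precisely when $p>1/2$. Treating them as summable or $o(\beta_n)$ errors would require $p>1$.

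The coefficients $\beta_n$ can also be computed during the iteration, with no advance knowledge of the delays.

**Corollary 3.5** *Fix all parameters except $\{\beta_n\}$, and assume (3.8). Some choice of $\{\beta_n\}$ makes the parameters universal if and only if*

$$\Delta_n\to0\quad\text{and}\quad\tau_i(n)\to\infty\ \text{ for every }i.$$

*In that case one such choice is*

$$m_n=\sum_i\omega_{n,i}\pi_{\tau_i(n)},\qquad\beta_n=\frac{m_n+\sqrt{\Delta_n}}{1+m_n+\sqrt{\Delta_n}}. \tag{3.16}$$

*With this choice and $f=0$, the iterates converge strongly to the minimum norm point of $F$ for every admissible problem with $F\ne\emptyset$.*

*Proof* Suppose that the parameters are universal. By Theorem 3.3(b), $\Lambda_n\to0$ and $\omega_{n,i}\to\omega_i$ for each $i$. Scheffé's lemma gives $\Gamma_n\le\sum_i|\omega_{n,i}-\omega_i|\to0$. Moreover, $\omega_{n,i}\pi_{\tau_i(n)}\le\pi_{n+1}/(1-\beta_n)\to0$. Since every $\pi_l$ is positive, $\tau_i(n)\to\infty$.

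Conversely, (3.16) is well defined because $m_n$ involves only $\beta_0,\dots,\beta_{n-1}$. Let $\ell=\limsup_n\pi_n$. By (3.9),

$$m_n\le\sum_i\omega_i\pi_{\tau_i(n)}+2\sqrt{\Delta_n},$$

so the reverse Fatou lemma gives $\limsup_nm_n\le\ell$. Since $\pi_{n+1}\le m_n/(1+m_n)$, we get $\ell\le\ell/(1+\ell)$, and so $\ell=0$. Therefore $m_n\to0$, $\beta_n\to0$ and $\Delta_n=o(\beta_n)$. Corollary 3.4(a) applies, and for $f=0$ the limit is $P_F0$. □

For example, let $i(0),i(1),\dots$ take every value in $\mathcal I$ infinitely often, and put $\mathcal I_n=\{i(0),\dots,i(n)\}$. Choose $\rho_n=1$ and $\lambda_{n,i}=\lambda_i\in[\lambda_*,\lambda^*]$. For $i\in\mathcal I_n$ let

$$\omega_{n,i}=\omega_i/\omega(\mathcal I_n),\qquad\tau_i(n)=\max\{l\le n:i(l)=i\},$$

and for other $i$ let both be zero. Then $\Delta_n=2-2\sqrt{\omega(\mathcal I_n)}\to0$ and $\tau_i(n)\to\infty$, so Corollary 3.5 applies. Iteration $n$ computes only the projection $T_{i(n)}w_n$ and reuses one stored vector for each other index visited so far. The algorithm of [1] projects onto all the sets at every step.

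As in [1, Theorem 3.4], we finish with a variational inequality over fixed points. Here the mappings need not have a common fixed point.

**Theorem 3.6** *Let $\omega_{n,i}=\omega_i$, let $\rho\in(0,1)$, and let the delays be arbitrary. Let $U_i:H\to H$ be nonexpansive with $\sup_i\|U_i0\|<\infty$, and suppose that $U=\sum_i\omega_iU_i$ has a fixed point. If $f$ is a contraction and (3.7) holds, then the sequence*

$$w_{n+1}=\beta_nf(w_n)+(1-\beta_n)\sum_i\omega_i\big[(1-\rho)I+\rho U_i\big]w_{\tau_i(n)}$$

*converges strongly to the unique $w^*\in\operatorname{Fix}U$ satisfying*

$$\langle f(w^*)-w^*,v-w^*\rangle\le0\quad\text{for all }v\in\operatorname{Fix}U.$$

*Conversely, this conclusion for all such data implies (3.7).*

*Proof* By (2.1), the inequality says that $w^*=P_{\operatorname{Fix}U}f(w^*)$. Put $z=w^*$, and let $h_{n+1}=\beta_nf(z)+(1-\beta_n)t_n$ be the corresponding iteration with constant anchor and $h_0=w_0$. Set $a_n=\|h_n-z\|^2$, $e_i=h_{\tau_i(n)}-z$ and $d_i=U_ih_{\tau_i(n)}-U_iz$. Then

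$$q:=t_n-z=\sum_i\omega_i\big((1-\rho)e_i+\rho d_i\big).$$

Since $\|d_i\|\le\|e_i\|$, Lemma 2.1(a) gives

$$\|q\|^2\le(Wa)_n-D_n,\qquad D_n=\sum_i\omega_i\big[(1-\rho)\|e_i-q\|^2+\rho\|d_i-q\|^2\big].$$

As in Theorem 3.2, $\{t_n\}$ is bounded. Moreover,

$$\|Ut_n-t_n\|\le\sum_i\omega_i\big(\|e_i-q\|+\|d_i-q\|\big)\le\sqrt{\frac{D_n}{\rho(1-\rho)}}.$$

Lemmas 2.1(b), 2.3 and 2.4 give $w_n\to z$. Necessity follows from the scalar examples $U_i=I$ and $U_i=0$, as in Theorem 3.2. □

The second-order tolerance of Theorem 3.3 does not extend to general nonexpansive families. On $\mathbb R$ take $U_1w=w+1$ and $U_2w=w-1$, with $f=0$ and $w_0=0$. Replace the weights $\frac12,\frac12$ by $\frac12+\varepsilon_n,\frac12-\varepsilon_n$, where $0\le\varepsilon_n\le\frac12$. Then $w=2\rho\,R((1-\beta)\varepsilon)$. Under (3.7), convergence to $w^*=0$ therefore requires the deviation $\varepsilon$ itself to be negligible.
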